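# Attaining Bahadur's bound without exponential convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahadur's bound limits the exponential rate of the probability that a consistent estimator errs by more than a fixed $\varepsilon$. Kester and Kallenberg (1986) proved attainment in convex exponential families and argued that curved families usually admit no optimal estimator. We study smooth $d$-parameter families that have an exponentially consistent estimator and whose Fisher information has a positive, simple smallest eigenvalue. If an explicit function $\Delta(\theta)$ is negative everywhere, one estimator attains the bound exactly at every $\theta$ for all sufficiently small $\varepsilon$. If $\Delta$ is positive somewhere, no estimator does. The first case requires $d\ge2$ and includes Student's location-scale families with more than one degree of freedom.

On a closed ball where the Kullback–Leibler information is skew in the least informative direction, the bound can be attained for all $\varepsilon\in[L\delta^2,\delta]$ when $\delta$ is small. We find the infimum of the admissible constants $L$.

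Finally, we give a curved exponential family and a Euclidean norm for which an explicit estimator attains the bound at every $\theta$ and every $\varepsilon>0$, while the maximum likelihood estimator attains it nowhere.

*AMS subject classifications.* Primary 62F12; secondary 60F10.

*Key words and phrases.* Large deviations, inaccuracy rate, Bahadur's bound, curved exponential family, statistical curvature.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with distribution $P_\theta$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$, and write $\mathbb P_\theta$ for the law of the sequence. Let $K(Q,\theta)$ be the Kullback–Leibler information of $Q$ with respect to $P_\theta$, and put $K(\eta,\theta)=K(P_\eta,\theta)$. The inaccuracy rate of an estimator $\{T_n\}$ is the exponential rate of $\mathbb P_\theta(\|T_n-\theta\|>\varepsilon)$. It is limited by *Bahadur's bound*

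$$b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\eta\in\Theta,\ \|\eta-\theta\|>\varepsilon\}.\tag{1.1}$$

**PROPOSITION 1.1** (Bahadur, Gupta and Zabell, 1980). (i) *Let $E_n$ be events depending on $X_1,\dots,X_n$. If $\limsup n^{-1}\log\mathbb P_\theta(E_n)<-K(Q,\theta)$, then $Q^n(E_n)\to0$.*

(ii) *If $\{T_n\}$ is consistent on $\Theta$, then $\liminf n^{-1}\log\mathbb P_\theta(\|T_n-\theta\|>\varepsilon)\ge-b(\varepsilon,\theta)$.*

Following Kester and Kallenberg (1986), we call $\{T_n\}$ *IR-optimal* at $\theta$ for $\varepsilon$ if it is consistent on $\Theta$ and

$$\lim_{n\to\infty}n^{-1}\log\mathbb P_\theta(\|T_n-\theta\|>\varepsilon)=-b(\varepsilon,\theta).\tag{1.2}$$

They proved that the maximum likelihood estimator (MLE) is IR-optimal in exponential families with a convex natural parameter set, for $\varepsilon$ not too large. They traced this to *exponential convexity*: the family contains the normalized geometric mixtures of any two of its members. In families that are closed in total variation and lack this property, a sufficient condition for optimality fails (their Lemma 2.4). On that basis their Remark 2.3 expects that a curved family usually has no estimator that is optimal over a range of both $\theta$ and $\varepsilon$. It notes examples of Kester (1985) in which one of the two is held fixed.

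The other results known to us agree with this picture. The MLE attains the bound in the limit $\varepsilon\to0$ in great generality (Shen, 2001; Akaoka, Okamura and Otobe, 2022), and Fu (1982) relates the next term to the curvature of Efron (1975). At fixed $\varepsilon$ it falls short in various non-exponential models (Arcones, 2006; Akahira, 2010). Hayashi (2006, Section 2) remarks that, for a real parameter, attainment at all $\theta$ and $\varepsilon$ characterizes exponential families. Puhalskii and Spokoiny (1998) obtain general attainment results, but for a minimax bound rather than (1.1).

We address three questions:

(i) When is one estimator IR-optimal at every $\theta$ for all small $\varepsilon$?

(ii) When none is, how long can an interval of optimal $\varepsilon$'s be?

(iii) Can a family with no exponential subfamily have an estimator that is IR-optimal at every $\theta$ for every $\varepsilon>0$?

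Section 2 answers (i) for smooth families, apart from a boundary case and the case of a multiple smallest eigenvalue. The criterion compares curvature with the eigenvalue gaps of the Fisher information. For $d\ge2$ every smooth family satisfies it locally in a suitable parametrization. Section 3 answers (ii), with the sharp constant, when $K$ is skew. It shows that even one-parameter curved families then have estimators that are optimal over a range of both $\theta$ and $\varepsilon$. Section 4 answers (iii) affirmatively.

The idea is that, for small $\varepsilon$, the infimum in (1.1) is attained near the least informative direction, and usually on one side only. In the remaining directions the MLE is more accurate than the bound requires. We spend this surplus on a displacement of the MLE that cancels the loss caused by curvature.

## 2. Smooth families, a criterion for optimality

Let $P_\theta$ have a positive density with logarithm $\ell_\theta$. Write $D^j\ell_\theta[u]$ for the $j$th derivative of $s\mapsto\ell_{\theta+su}$ at $s=0$. We assume the following.

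**(2.1)** The function $\ell_\theta(x)$ is four times continuously differentiable in $\theta$. On each compact $C\subset\Theta$ its derivatives of orders 1 to 4 are dominated by a function $M\ge1$ with $\sup_{\theta\in C}E_\theta e^{sM}<\infty$ for some $s>0$.

**(2.2)** There is an estimator $\{\tilde T_n\}$ such that, for each $\varepsilon>0$ and compact $C\subset\Theta$,
$$\sup_{\theta\in C}\limsup_{n\to\infty} n^{-1}\log\mathbb P_\theta(\|\tilde T_n-\theta\|>\varepsilon)<0.$$

**(2.3)** The Fisher information $I(\theta)$ has eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_d$.

Conditions (2.1) and (2.2) hold for a curved exponential family smoothly embedded in the interior of the natural parameter space of a minimal exponential family. In shift and location-scale families with a positive density, sample quantiles give (2.2).

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $I(\theta)$. Put
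$$S_j=D\ell_\theta[e_j],\qquad W=D^2\ell_\theta[e_1],\qquad \beta_j=\operatorname{cov}_\theta(W,S_j),$$
and define

$$\Delta(\theta)=\operatorname{var}_\theta W-\frac{\beta_1^2}{\lambda_1}-\sum_{j\ge2}\frac{\beta_j^2}{\lambda_j-\lambda_1}.\tag{2.4}$$

Then $\Delta=\gamma^2-\tau^2$, where

$$\gamma^2=\operatorname{var}_\theta W-\sum_{j\ge1}\frac{\beta_j^2}{\lambda_j},\qquad \tau^2=\sum_{j\ge2}\frac{\lambda_1\beta_j^2}{\lambda_j(\lambda_j-\lambda_1)}.$$

Here $\gamma^2$ is the variance of the residual $R_\theta=W-E_\theta W-\sum_j\beta_jS_j/\lambda_j$. For $d=1$ we have $\tau=0$, and $\Delta/I^2$ is the square of Efron's curvature.

**THEOREM 2.1.** *Assume* (2.1)–(2.3).

(i) *If $\Delta<0$ on $\Theta$, there is an estimator with the following property. For each compact $C\subset\Theta$ there is $\varepsilon_C>0$ such that the estimator is IR-optimal at each $\theta\in C$ for each $0<\varepsilon<\varepsilon_C$.*

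(ii) *If some estimator is IR-optimal at each $\theta$ for each $0<\varepsilon<\varepsilon_0(\theta)$, where $\varepsilon_0$ is any positive function, then $\Delta\le0$ on $\Theta$.*

We first note that curvature alone is never a local obstruction when $d\ge2$.

**COROLLARY 2.2.** *Let $d\ge2$, assume* (2.1) *and* (2.2), *and let $I(\theta_0)$ be nonsingular. After restriction to a neighbourhood of $\theta_0$ and a smooth change of parameter, the conclusion of Theorem* 2.1(i) *holds.*

PROOF. By an affine change, take $\theta_0=0$ and $I(0)=\operatorname{diag}(1,2,\dots,2)$. Substitute $\theta=\xi+\alpha\xi_1^2e_2$. At the origin this preserves the scores and replaces $W$ by $W+2\alpha S_2$. Thus $\gamma$ is unchanged, while $\tau\to\infty$ as $\alpha\to\infty$. For large $\alpha$, both (2.3) and $\Delta<0$ hold near the origin. □

The proof of the theorem rests on four lemmas. Let $H$ be the restriction of $I-\lambda_1\mathrm{Id}$ to $e_1^\perp$, and put

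$$v=\sum_{j\ge2}\frac{\beta_j}{\lambda_j}e_j,\qquad w=\sum_{j\ge2}\frac{\beta_j}{\lambda_j-\lambda_1}e_j,\qquad k=\frac{d^3}{ds^3}K(\theta+se_1,\theta)\Big|_{s=0}=3\beta_1+2E_\theta S_1^3.$$

Direct substitution gives

$$\lambda_1\,v\cdot w=\lambda_1\|v\|^2+\lambda_1^2\,v\cdot H^{-1}v=\tau^2.\tag{2.5}$$

By (2.1) we may differentiate under the integral sign. The quantities $\lambda_1,v,w,\gamma^2,\tau^2$ are locally Lipschitz in $\theta$. So are $e_1$ and $k$, up to a common sign. All $O$-terms below are uniform for $\theta$ in a compact set.

Let $b^\circ(r,\theta)=\min_{\|t\|=r}K(\theta+t,\theta)$. Near $t=0$ the function $K(\theta+t,\theta)$ increases along rays. Outside any neighbourhood of $t=0$ it is bounded away from zero, by (2.2) and Proposition 1.1(ii). Hence $b=b^\circ$ for small radii, uniformly on compact sets.

For $\eta$ close to $\theta$ we evaluate $\lambda_1,e_1,H,v,w,k,\tau$ **at $\eta$**, and write

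$$t=\eta-\theta=t_1e_1+z,\qquad z\perp e_1,\qquad r=\|t\|.$$

Put $\sigma=1$ if $t_1\ge0$ and $\sigma=-1$ otherwise.

**LEMMA 2.3.** *For small $r$ there is a vector $\zeta\perp e_1$ such that*

$$z=\zeta+\tfrac12r^2w+O(r^3+r\|\zeta\|),\tag{2.6}$$

$$K(\eta,\theta)-b^\circ(r,\theta)=\tfrac12\zeta\cdot H\zeta+O(r\|\zeta\|^2)+\big(\tfrac13\sigma kr^3+O(r^4)\big)_+.\tag{2.7}$$

PROOF. We may take $r>0$. Let $\Phi(s)=K(\theta+s,\theta)$. For $\|s\|\le r$, the value, gradient and Hessian of $\Phi(s)-\frac12s\cdot I(\eta)s$ are $O(r^3)$, $O(r^2)$ and $O(r)$, respectively. For $y\perp e_1$ with $\|y\|\le r$, put

$$\phi_\pm(y)=\Phi\big(\pm(r^2-\|y\|^2)^{1/2}e_1+y\big)=\tfrac12\lambda_1r^2+\tfrac12y\cdot Hy+O(r^3).\tag{2.8}$$

Then $\nabla\phi_\pm(0)=O(r^2)$, and the Hessian of $\phi_\pm$ is $H+O(r)$ on $\|y\|\le r/2$. By (2.8), a minimizer $y_\pm$ of $\phi_\pm$ is $O(r^{3/2})$. It is therefore a critical point, and
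$$y_\pm=-(H+O(r))^{-1}\nabla\phi_\pm(0)=O(r^2).$$

To locate $y_\sigma$, expand $\ell_\theta$ about $\xi=\theta+s$:

$$\nabla\Phi(s)=E_\xi\{(\ell_\xi-\ell_\theta)\nabla\ell_\xi\}=I(\xi)s-\tfrac12E_\xi\{D^2\ell_\xi[s]\,\nabla\ell_\xi\}+O(\|s\|^3).$$

For $s=\sigma re_1$ we have $\|\xi-\eta\|\le2\|z\|$. Projection on $e_1^\perp$ gives $\nabla\phi_\sigma(0)=-\frac12r^2Hw+O(r^3+r\|z\|)$. Put $\zeta=z-y_\sigma$. Since $\|z\|\le\|\zeta\|+O(r^2)$, (2.6) follows.

Next,
$$\phi_\sigma(z)-\phi_\sigma(y_\sigma)=\tfrac12\zeta\cdot H\zeta+O(r\|\zeta\|^2).$$
For $\|z\|\le r/2$ this is Taylor's formula. For $\|z\|>r/2$ it follows from (2.8), because $y_\sigma=O(r^2)$ and $\|\zeta\|\ge r/3$.

The remaining part of the left side of (2.7) is $(\phi_\sigma(y_\sigma)-\phi_{-\sigma}(y_{-\sigma}))_+$. Let $\bar e=e_1+O(r)$ be the first eigenvector at $\theta$. The points $\pm r\bar e$ correspond to $y=O(r^2)$, so $\phi_\pm(y_\pm)=\Phi(\pm r\bar e)+O(r^4)$. Finally, $\Phi(r\bar e)-\Phi(-r\bar e)=\frac13kr^3+O(r^4)$. □

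**LEMMA 2.4.** *Let $h>0$ be small and let $T=\eta-pv-qe_1$, where*
$$r=O(h),\qquad 0\le N=O(h),\qquad p=O(N),\qquad q=O(hN).$$
*Then*

$$\begin{aligned}K(\eta,\theta)-b^\circ(\|T-\theta\|,\theta)\ge{}&\tfrac12\tau^2(pr^2-p^2)+\lambda_1\sigma rq+\big(\tfrac13\sigma kr^3+O(r^4)\big)_+\\&+h\|\zeta\|^2-O(h)(N^2+Nr^2+r|q|).\end{aligned}$$

PROOF. The function $\rho\mapsto\rho^{-2}b^\circ(\rho,\theta)$ is a minimum of uniformly Lipschitz functions, and it tends to $\lambda_1(\theta)/2$ at zero. Hence

$$b^\circ(\|T-\theta\|,\theta)-b^\circ(r,\theta)=\tfrac12(\lambda_1+O(h))(\|T-\theta\|^2-r^2).$$

Use (2.5), (2.6) and $t_1=\sigma r+O(\|\zeta\|+r^2)$. The right side becomes

$$-\lambda_1p\,v\cdot\zeta-\tfrac12\tau^2pr^2-\lambda_1\sigma rq+\tfrac12\lambda_1p^2\|v\|^2+O(h)(\|\zeta\|^2+N^2+Nr^2+r|q|).$$

Subtract this from (2.7). Completing the square gives

$$\tfrac12\zeta\cdot H\zeta+\lambda_1p\,v\cdot\zeta-O(h)\|\zeta\|^2\ge h\|\zeta\|^2-\tfrac12\lambda_1^2p^2\,v\cdot H^{-1}v-O(hN^2).$$

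By (2.5), the terms in $p^2$ add up to $-\frac12\tau^2p^2$. □

We now introduce the statistics. Much as in (3.8) of Kester and Kallenberg (1986), let $\eta=\eta_n$ be a root of the likelihood equation nearest to $\tilde T_n$, chosen measurably. If there is no nearest root, put $\eta=\tilde T_n$. For $\xi\in\Theta$ let $\mathcal F_\xi$ consist of the functions

$$\pm\big(D^j\ell_{\xi'}[u]-E_\xi D^j\ell_{\xi'}[u]\big),\qquad j=2,3,\quad\|u\|=1,\quad\|\xi'-\xi\|\le\tfrac12\min\{1,\operatorname{dist}(\xi,\partial\Theta)\}.$$

With $\bar E$ denoting the sample average and $W$ evaluated at $\eta$, put

$$A=(\bar E-E_\eta)W,\qquad N=\max_{g\in\mathcal F_\eta}\bar Eg.$$

Thus $|A|\le N$. The statistic $A$ is expected minus observed information in the direction $e_1$; cf. Efron and Hinkley (1978).

**LEMMA 2.5.** *Under each $\mathbb P_\theta$, $\eta\to\theta$ and $N\to0$ in probability. For each continuous function $G>\gamma^2$ on $\Theta$ there is a continuous function $c>0$ with the following property. Let $\theta$ lie in a compact set $C$ and let $\varepsilon$ be small, depending on $C$. Outside an event of probability at most $\exp\{-nb(\varepsilon,\theta)+o(n)\}$, we have $r\le\varepsilon+O(\varepsilon^2)$, $N=O(\varepsilon)$ and*

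$$K(\eta,\theta)-\tfrac12Ar^2+\frac{A^2}{2G(\eta)}+c(\eta)N^2<b(\varepsilon,\theta)+O(Nr\|\zeta\|+Nr^3).\tag{2.9}$$

PROOF. We use a covering argument of the kind in Bahadur (1967). Let $f_\alpha(x)$ be continuous in an index $\alpha$ from a compact metric space. Suppose that $E_\theta e^{f_\alpha}\le1$ for all $\alpha$ and $E_\theta\sup_\alpha e^{f_\alpha}<\infty$. Then

$$\mathbb P_\theta\big(\sup_\alpha\bar Ef_\alpha\ge x\big)\le e^{-nx+o(n)}.\tag{2.10}$$

Indeed, given $\kappa>0$, dominated convergence yields a finite cover by sets $U$ with $E_\theta\sup_{\alpha\in U}e^{f_\alpha}\le e^\kappa$. Markov's inequality applies to each of them.

First apply (2.10) to $sg-C_0s^2$, with $s$ small and $C_0$ large. Here $g$ ranges over the $P_\theta$-centred directional derivatives of $\pm\ell$ of orders 1, 2 and 3 on a fixed compact set. For each small $\kappa>0$, all the averages $\bar Eg$ are then at most $\kappa$, and by (2.2) $\|\tilde T_n-\theta\|\le\kappa$, outside an event whose exponential rate is bounded away from zero for $\theta\in C$.

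When these inequalities hold, the gradient of $\bar E\ell_\xi$ is within $\kappa$ of that of $-K(\theta,\xi)$. So the likelihood has a local maximum within $O(\kappa)$ of $\theta$. Consequently

$$\eta\text{ is a root},\qquad r=O(\kappa),\qquad N=O(\kappa).\tag{2.11}$$

This proves the first assertion. It also lets us assume (2.11) for any fixed small $\kappa$, provided $\varepsilon$ is small enough.

Put $V(\xi)=1+\max_{g\in\mathcal F_\xi}E_\xi g^2$ and $c=(1-\gamma^2/G)/(4V)$. By the Cauchy–Schwarz inequality, for $g\in\mathcal F_\xi$,

$$\operatorname{var}_\xi(\alpha_1R_\xi+\alpha_2g)\le\Big(\frac{\gamma^2}{G}+2cV\Big)\Big(G\alpha_1^2+\frac{\alpha_2^2}{2c}\Big).$$

The first factor is less than 1. Expansion of the cumulant function therefore shows that (2.10) applies to

$$\ell_\xi-\ell_\theta+\alpha_1R_\xi+\alpha_2g-\tfrac12G(\xi)\alpha_1^2-\frac{\alpha_2^2}{4c(\xi)},\qquad g\in\mathcal F_\xi,$$

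when $\|\xi-\theta\|$, $|\alpha_1|$ and $|\alpha_2|$ are at most a small constant. Take $\xi=\eta$, $\alpha_1=A/G$, $\alpha_2=2cN$, and $g$ attaining $N$. These choices are admissible by (2.11), and $\bar ER_\eta=A$ because $\eta$ is a root. Outside an event of the stated probability, we obtain

$$\bar E(\ell_\eta-\ell_\theta)+\frac{A^2}{2G}+cN^2<b(\varepsilon,\theta).\tag{2.12}$$

The function $\xi\mapsto(\bar E-E_\eta)(\ell_\xi-\ell_\eta)$ vanishes at $\eta$ together with its gradient. Its second and third directional derivatives are bounded by $N$ between $\eta$ and $\theta$. Hence

$$\bar E(\ell_\eta-\ell_\theta)=K(\eta,\theta)-\tfrac12Ar^2+O(Nr\|z\|+Nr^3).$$

With (2.6), this gives (2.9). It also shows that the first term of (2.12) is at least $\frac12\lambda_1(\theta)r^2(1-O(r+N))$. Since $b(\varepsilon,\theta)=\frac12\lambda_1(\theta)\varepsilon^2+O(\varepsilon^3)$, we get first $r,N=O(\varepsilon)$ and then $r\le\varepsilon+O(\varepsilon^2)$. □

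Our estimators have the form

$$T_n=\eta-pv-qe_1,\qquad p=O(N),\quad q=O(hN),\tag{2.13}$$

with $T_n=\eta$ if this point is outside $\Theta$. They are consistent by Lemma 2.5.

Let $\varepsilon\le h$ with $h$ small. Combine Lemmas 2.4 and 2.5, using $O(Nr\|\zeta\|)\le h\|\zeta\|^2+O(hN^2)$. Outside the exceptional event of Lemma 2.5 we get $b(\varepsilon,\theta)-b(\|T_n-\theta\|,\theta)>J$, where

$$\begin{aligned}J={}&\frac{A^2}{2G}+cN^2-\tfrac12Ar^2+\tfrac12\tau^2(pr^2-p^2)+\lambda_1\sigma rq\\&+\big(\tfrac13\sigma kr^3+O(r^4)\big)_+-O(h)(N^2+Nr^2+r|q|).\end{aligned}\tag{2.14}$$

Since $b(\cdot,\theta)$ is nondecreasing, $J\ge0$ then implies $\|T_n-\theta\|<\varepsilon$. By Proposition 1.1(ii), showing that $J\ge0$ therefore proves IR-optimality.

The lower bounds use a two-point argument like that of Lemma 2.4(i) of Kester and Kallenberg (1986), but with very different error levels at the two points.

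**LEMMA 2.6.** *Let $L>0$ and $\theta$ satisfy $8|k(\theta)|L<3\Delta(\theta)$. For each small $\delta$ there is a nonempty open set $U$, within distance $2\delta$ of $\theta$, such that no estimator is IR-optimal both at $\theta$ for $\delta$ and at a point of $U$ for $a=L\delta^2$.*

PROOF. In this proof $\eta=\theta+\delta u$, $\|u\|=1$, is a fixed point with $K(\eta,\theta)=b(\delta,\theta)$. Orient $e_1$ so that $\sigma=1$. By (2.7), $\zeta=0$, and so $u=e_1+\frac12\delta w+O(\delta^2)$.

Put $\theta'=\eta+au$. For the pair $(\eta,\theta')$, Lemma 2.3 gives $\zeta=-\frac12a\delta w+O(a\delta^2)$. Therefore

$$K(\eta,\theta')-b(a,\theta')\le a^2\delta^2\big\{\tfrac18w\cdot Hw+\tfrac13|k|L+O(\delta)\big\}.\tag{2.15}$$

Let $X$ and $Y$ be $(\ell_\eta-\ell_\theta)/\delta$ and $(\ell_{\theta'}-\ell_\eta)/a$, each centred under $P_\eta$. By Taylor's formula,

$$X=S_1+O(\delta M),\qquad (Y-X)/\delta=\tfrac12(W-E_\eta W)+O(\delta M).$$

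Let $Z$ be the residual of $(Y-X)/\delta$ after projection on $X$ in $L^2(P_\eta)$. Then $Z=O(M)$ and

$$E_\eta ZX=0,\qquad E_\eta ZY=\delta E_\eta Z^2,\qquad E_\eta Z^2=\tfrac14\big(\operatorname{var}_\eta W-\beta_1^2/\lambda_1\big)+O(\delta).$$

Define $dQ\propto e^f\,dP_\eta$, where $f=a\delta Z-a^2\delta^{1/2}X=O(a\delta M)$. By (2.1),

$$K(Q,\eta)=\tfrac12E_\eta f^2+O(a^3\delta^3),\quad E_QX=E_\eta fX+O(a^2\delta^2),\quad E_QY=E_\eta fY+O(a^2\delta^2).$$

Consequently

$$K(Q,\theta)-b(\delta,\theta)=K(Q,\eta)+\delta E_QX=-a^2\delta^{3/2}\{\lambda_1+o(1)\}<0,$$

$$K(Q,\theta')-K(\eta,\theta')=K(Q,\eta)-aE_QY=-a^2\delta^2\big\{\tfrac12E_\eta Z^2+o(1)\big\}.$$

Add (2.15) to the last equation, and note that $w\cdot Hw$ is the sum in (2.4). This gives

$$K(Q,\theta')-b(a,\theta')\le a^2\delta^2\big\{\tfrac13|k|L-\tfrac18\Delta+o(1)\big\}<0.$$

By continuity, $K(Q,\theta'')<b(a,\theta'')$ on a nonempty open set $U$ of points with $\delta+a<\|\theta''-\theta\|<2\delta$. Suppose $\{T_n\}$ were IR-optimal at $\theta$ for $\delta$ and at some $\theta''\in U$ for $a$. By Proposition 1.1(i), the disjoint events $\{\|T_n-\theta\|\le\delta\}$ and $\{\|T_n-\theta''\|\le a\}$ would both have $Q^n$-probability tending to one. □

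PROOF OF THEOREM 2.1. (i) Take $G=\frac12(\gamma^2+\tau^2)$, the corresponding function $c$, and $\kappa=\{c(\tau^2-G)\}^{1/2}$. Define

$$T_n=\eta-\frac{A+\kappa N}{\tau^2}\,v,\tag{2.16}$$

with all functions evaluated at $\eta$. This is (2.13) with $q=0$, and it does not depend on $\varepsilon$. By the Cauchy–Schwarz inequality,

$$\tau^2p^2=\frac{(A+\kappa N)^2}{\tau^2}\le\frac{A^2}{G}+\frac{\kappa^2N^2}{\tau^2-G}=\frac{A^2}{G}+cN^2.$$

With $h=\varepsilon$, (2.14) gives
$$J\ge\tfrac12cN^2+\tfrac12\kappa Nr^2-O(\varepsilon)(N^2+Nr^2).$$
This is nonnegative for small $\varepsilon$, uniformly on compact sets.

(ii) Suppose that the open set $\{\Delta>0\}$ is nonempty. By Baire's theorem it contains an open ball in which one of the sets $\{\varepsilon_0>1/j\}$ is dense. Choose $\theta$ in the ball with $\varepsilon_0(\theta)>1/j$, and apply Lemma 2.6 with $L$ and $\delta$ small. The set $U$ lies in the ball, so it contains a point with $\varepsilon_0>1/j$. This is a contradiction. □

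**EXAMPLE 2.1.** Let $\theta=(\theta_1,\theta_2)$ be the location and scale of Student's distribution with $\nu$ degrees of freedom. Conditions (2.1) and (2.2) hold. Since $\Delta(\theta)=\theta_2^{-4}\Delta(0,1)$, we work at $(0,1)$. There $I$ is diagonal, with entries $(\nu+1)/(\nu+3)$ and $2\nu/(\nu+3)$. The variable $B=\nu/(\nu+X_1^2)$ has the Beta$(\nu/2,1/2)$ distribution.

For $\nu>1$ the least informative direction is location, and

$$W=-\frac{\nu+1}{\nu}B(2B-1),\qquad S_2=\nu-(\nu+1)B.$$

Symmetry gives $\beta_1=0$. The moments of $B$ give $\beta_2=6(\nu+1)/\{(\nu+3)(\nu+5)\}$ and

$$\Delta=\frac{6(\nu+1)(3\nu^2+18\nu+19)}{\nu(\nu+3)^2(\nu+5)(\nu+7)}-\frac{36(\nu+1)^2}{(\nu-1)(\nu+3)(\nu+5)^2}.$$

This is negative, because $3\nu^2+18\nu+19<3(\nu+3)^2$ and $(\nu-1)(\nu+3)(\nu+5)<2\nu(\nu+1)(\nu+7)$. So (2.16) attains Bahadur's bound at every $\theta$ for all small $\varepsilon$.

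For $\nu<1$ the least informative direction is scale. Then $\beta_2=0$, $S_1$ is linear in $B$, and $W$ has degree two in $B$. Thus $\Delta>0$, and no such estimator exists.

**REMARK 2.1.** Theorem 2.1 does not decide the case where $\Delta\le0$ with equality somewhere. Nor does it cover a multiple smallest eigenvalue, such as $\nu=1$ in Example 2.1.

## 3. Intervals of error levels

When $\Delta>0$, no estimator serves all small $\varepsilon$. If $k\ne0$, however, errors on one side are more likely than errors on the other, and Bahadur's bound reflects only the more likely side. This leaves room for a displacement along $e_1$.

**THEOREM 3.1.** *Assume* (2.1)–(2.3). *Let $C\subset\Theta$ be a closed ball of positive radius on which $k\ne0$, and put*

$$L_0=\max_{\theta\in C}\frac{3\Delta(\theta)_+}{8|k(\theta)|}.$$

(i) *If $L>L_0$, then for each sufficiently small $\delta$ there is an estimator that is IR-optimal at each $\theta\in C$ for each $\varepsilon\in[L\delta^2,\delta]$.*

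(ii) *If $0<L<L_0$ and $\delta$ is sufficiently small, no estimator is IR-optimal at each $\theta\in C$ for both $\varepsilon=L\delta^2$ and $\varepsilon=\delta$.*

PROOF. Part (ii) is Lemma 2.6, applied at an interior point of $C$ where $8|k|L<3\Delta$.

For (i), orient $e_1$ so that $k\le0$. Choose $L'\in(L_0,L)$ and a constant $\kappa>0$ such that

$$\tfrac13|k|L'>\tfrac18\Delta_++3\kappa\tag{3.1}$$

on a neighbourhood of $C$. Take $G=\max(\gamma^2,\tau^2)+\kappa$, the corresponding $c$, and $\omega=1-\tau^2/G>0$. Use (2.13) with $h=\delta$ and

$$p=\frac AG,\qquad q=\frac{\delta}{2\lambda_1}\big(\omega|A|+\sqrt{\kappa c}\,N\big).$$

Let $\theta\in C$ and $L\delta^2\le\varepsilon\le\delta$. Suppose that $\|T_n-\theta\|>\varepsilon$ outside the exceptional event of Lemma 2.5. We obtain a contradiction by showing that $J\ge0$. Formula (2.14) now reads

$$\begin{aligned}J={}&\frac{\omega A^2}{2G}+cN^2-\tfrac12\omega Ar^2+\tfrac12\sigma\delta r\big(\omega|A|+\sqrt{\kappa c}\,N\big)\\&+\big(\tfrac13\sigma kr^3+O(r^4)\big)_+-O(\delta)(N^2+\delta Nr).\end{aligned}$$

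If $\sigma=1$, use $r\le\delta+O(\delta^2)$ and $|A|\le N$ to get

$$J\ge cN^2+\tfrac12\sqrt{\kappa c}\,\delta Nr-O(\delta)(N^2+\delta Nr)\ge0.$$

Let $\sigma=-1$, so that $\sigma k=|k|$. Minimizing over $A$ shows that the terms containing $A$ add up to at least $-\frac18\omega Gr^2(r+\delta)^2$, where $\omega G=\Delta_++\kappa$. For small $\delta$, the terms containing $N$ add up to at least

$$\tfrac34cN^2-\sqrt{\kappa c}\,\delta Nr\ge\tfrac12cN^2-\kappa\delta^2r^2.$$

Hence

$$J\ge\tfrac12cN^2+r^2\big\{\big(\tfrac13|k|-O(\delta)\big)r-\big(\tfrac18\Delta_++2\kappa\big)\delta^2\big\}.\tag{3.2}$$

If $r\ge L'\delta^2$, the expression in braces is positive by (3.1). If $r<L'\delta^2$, then $\|T_n-\eta\|>(L-L')\delta^2$, so $N$ exceeds a fixed positive multiple of $\delta^2$. The first term of (3.2) is then at least of order $\delta^4$, while the second is $O(\delta^6)$. In both cases $J\ge0$. □

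**EXAMPLE 3.1.** Consider the shift family $f(x-\theta)$, where $f>0$ and the first four derivatives of $\log f$ are bounded and continuous. The information is constant, so $2\beta_1+ES_1^3=0$ and $k=\frac12ES_1^3$. Theorem 3.1 applies whenever the score has a nonzero third moment, with

$$L_0=\frac{3\Delta}{4|ES_1^3|}.$$

For such $f$, Bahadur's bound is attainable on any compact interval at every sufficiently small $\varepsilon$. This runs against the expectation at the start of Section 3 of Kester and Kallenberg (1986).

**EXAMPLE 3.2.** Consider the curved exponential family $N(me^\theta,e^{2\theta})$, with $m>0$ known. In terms of a standard normal variable $Z$, we have $S_1=Z^2+mZ-1$ and $W=-2Z^2-3mZ-m^2$. Thus

$$I=2+m^2,\qquad k=-\beta_1=4+3m^2,\qquad\Delta=\frac{2m^2}{2+m^2}.$$

For $m=1$ the critical constant is $L_0=1/28$.

## 4. Optimality at all error levels in a curved exponential family

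By Theorem 2.1(ii), the family of Example 3.2 has no estimator that is IR-optimal at every $\theta$ for all small $\varepsilon$. Two independent copies of it behave differently.

Let each observation be a pair of independent variables $Y_i\sim N(me^{\theta_i},e^{2\theta_i})$, $i=1,2$, with $\theta\in\mathbb R^2$ and $0<m\le1$ known. Measure the error in the Euclidean norm

$$\|t\|_*^2=5t_1^2+4t_1t_2+2t_2^2.$$

This amounts to estimating a linear transform of $\theta$ in the usual norm. In this section $t_1,t_2$ are the ordinary coordinates of $t$.

The natural parameters $(me^{-\theta_i},-\frac12e^{-2\theta_i})_{i=1,2}$ lie on a product of two parabolas, which contains no three collinear points. So the family contains no proper geometric mixture of any two distinct members.

Let $\eta$ be the MLE, so that $e^{\eta_i}$ is the positive root of $x^2+mx\,\bar EY_i=\bar EY_i^2$. Put

$$A_i=e^{-\eta_i}\bar EY_i-m,\qquad N=(A_1^2+A_2^2)^{1/2},\qquad y=(1,-2).$$

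**THEOREM 4.1.** *There is $m_0>0$ such that, for $0<m<m_0$ and the norm $\|\cdot\|_*$, the estimator*

$$T_n=\eta+\sqrt m\,N\,y$$

*is IR-optimal at each $\theta\in\mathbb R^2$ for each $\varepsilon>0$. The MLE is not IR-optimal at any $\theta$ for any $\varepsilon>0$.*

With $t=\eta-\theta$ we have $K(\eta,\theta)=\Phi_m(t)=\varphi_m(t_1)+\varphi_m(t_2)$, where

$$\varphi_m(x)=\tfrac12(e^{2x}-1)-x+\tfrac12m^2(e^x-1)^2.$$

The derivative $\varphi_m'(x)$ has the sign of $x$, and $|\varphi_m'(x)|\ge1-e^{-|x|}$. So $\Phi_m$ increases strictly along rays, and Bahadur's bound is $b_m(\varepsilon)=\min_{\|t\|_*=\varepsilon}\Phi_m(t)$. Put $\Psi(t)=\sum_i(e^{t_i}-1)^2$. The theorem reduces to the following inequality.

**LEMMA 4.2.** *If $m$ is sufficiently small, then for all $t\in\mathbb R^2$ and $0\le s\le3\sqrt m$,*

$$b_m(\|t+sy\|_*)\le\Phi_m(t)-\tfrac12\sqrt m\,s\,\Psi(t)+\frac{s^2}{2m}.\tag{4.1}$$

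PROOF. Let $r=\|t\|_*$. Relative to $\|\cdot\|_*$, the Fisher information has orthonormal eigenvectors $e_1=(2,1)/\sqrt{30}$ and $e_2=y/\sqrt5$, with $\lambda_2=6\lambda_1=2+m^2$. By Example 3.2,

$$v=-\frac{4+3m^2}{75(2+m^2)}\,y.$$

Thus $sy=-pv$, where $p/s$ and $\tau^2$ lie between positive constants. The constants in Lemma 2.4 are uniform in $m\in[0,1]$, since the moment bounds and the bounds on $\lambda_1$ and $\lambda_2-\lambda_1$ are. Apply that lemma with $q=0$ and with $s$ in the role of $N$. It gives $r_0,c_1,c_2>0$, independent of $m$, such that

$$\Phi_m(t)-b_m(\|t+sy\|_*)\ge c_1sr^2-c_2s^2\qquad(r,s\le r_0).$$

Since $\Psi(t)=O(r^2)$ there, (4.1) holds for $r\le r_0$ and small $m$.

Suppose that (4.1) fails along a sequence with $m\to0$ and $r\ge r_0$. Then $s\to0$. We claim that, along a subsequence and for some $c_3>0$,

$$\Psi(t)=O(1),\qquad t_1-2t_2\le-c_3r.\tag{4.2}$$

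First let $t$ converge, say to $-x\ne0$. Passing to the limit in the failure of (4.1) shows that $-x$ minimizes $\Phi_0$ on its sphere. Replacing each $x_i$ by $|x_i|$ does not decrease the norm, and $\varphi_0(-a)<\varphi_0(a)$ for $a>0$. Hence $x_1,x_2\ge0$. If $x_1<x_2$, exchanging the coordinates would increase the norm without changing $\Phi_0$. Hence $x_1\ge x_2$. The Lagrange condition

$$\frac{1-e^{-2x_1}}{5x_1+2x_2}=\frac{1-e^{-2x_2}}{2x_1+2x_2}$$

now forces $x_1>x_2>0$. Since $(1-e^{-2a})/a$ is strictly decreasing in $a>0$, it also gives $x_2(5x_1+2x_2)<x_1(2x_1+2x_2)$. This is $(2x_1+x_2)(x_1-2x_2)>0$, and (4.2) follows.

Next let $r\to\infty$. Since $b_m(\varepsilon)\le\varphi_m(-\varepsilon/\sqrt5)\le\varepsilon/\sqrt5$, the left side of (4.1) is at most $|t_1|+\sqrt{2/5}\,|t_2|+O(1)$. The right side is at least $\sum_i(\frac14e^{2t_i}-t_i)-2$. So failure forces $t_2$ to be bounded and $t_1$ to be bounded above. Then $t_1\to-\infty$, and (4.2) follows again.

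Now $\|t+sy\|_*^2=r^2+2s(t_1-2t_2)+5s^2$. By (4.2), eventually $\|t+sy\|_*\le r-\frac12c_3s$. Outside the ball of radius $r_0/2$, the derivative of $\Phi_m$ along rays is bounded below by a positive constant. Hence $b_m(\|t+sy\|_*)\le\Phi_m(t)-c_4s$ for some $c_4>0$. Since $\sqrt m\,\Psi(t)\to0$, this implies (4.1), a contradiction. □

PROOF OF THEOREM 4.1. Both $\eta$ and $T_n$ are consistent, by the law of large numbers. By the likelihood equation, $e^{-\eta_i}Y_i$ has sample mean $m+A_i$ and sample variance $1-A_i(m+A_i)$. The variance is nonnegative, so $|A_i|\le2$ and $N\le3$.

Let $\hat Q$ be the product of the two normal distributions with the sample means and variances of $Y_1$ and $Y_2$. Direct calculation gives

$$K(\hat Q,\theta)=K(\hat Q,\eta)+\Phi_m(t)+\tfrac12m\sum_iA_i(e^{t_i}-1)^2,\qquad K(\hat Q,\eta)\ge\tfrac12N^2.\tag{4.3}$$

Lemma 4.2 with $s=\sqrt m\,N$ now yields

$$b_m(\|T_n-\theta\|_*)\le K(\hat Q,\theta)\qquad\text{for all }\theta.$$

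The right side is the Cramér transform of $(Y_1,Y_1^2,Y_2,Y_2^2)$ under $P_\theta$, evaluated at the sample average. This transform is continuous from $\mathbb R^4$ to $[0,\infty]$, so the set where it is at least $b_m(\varepsilon)$ is closed. Cramér's theorem gives

$$\mathbb P_\theta(\|T_n-\theta\|_*>\varepsilon)\le\exp\{-nb_m(\varepsilon)+o(n)\},$$

and $\{T_n\}$ is IR-optimal by Proposition 1.1(ii).

For the MLE, fix $t$ with $\|t\|_*=\varepsilon$ and $\Phi_m(t)=b_m(\varepsilon)$. Let $Q$ make the variables $e^{-\theta_i-t_i}Y_i$ independent and normal, with mean $m-a$ and variance $1+a(m-a)$. Under $Q$ the MLE converges to $\theta+t$. The calculation in (4.3) gives

$$K(Q,\theta)=b_m(\varepsilon)-\tfrac12ma\Psi(t)+O(a^2),$$

which is less than $b_m(\varepsilon)$ for small $a>0$. The strict inequality persists when $t$ is lengthened slightly. The MLE then errs by more than $\varepsilon$ with $Q^n$-probability tending to one, and Proposition 1.1(i) excludes IR-optimality. □
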